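\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}[Lemma]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\df}{\operatorname{def}}

\begin{document}

\title{On fast maximal scheduling algorithms for wireless networks with cumulative interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
It is shown that a maximal schedule under cumulative (SINR) interference can be computed without listing the conflict hypergraph, which may be exponentially large. For $N$ links and constraints, with arbitrary gains given to polylogarithmically many bits, a distributed algorithm with shared randomness and short, reliable control messages needs $2^{O(\sqrt{\log N\log\log N})}$ rounds. The previous general bound, even on a parallel computer, was about $\sqrt N$. Randomized polylogarithmic parallel time is shown to suffice if the nonzero gains within each constraint have a bounded ratio, or if maximality is required only up to a fixed relative margin.
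\end{abstract}

\bigskip
\noindent\textbf{Index terms} --- hypergraph interference models, cumulative interference, maximal scheduling, maximal independent sets, packing constraints, distributed algorithms, parallel algorithms

\tableofcontents

%---------------------------------------------------------------
\section{Introduction}

A maximal scheduler activates, in each time slot, a feasible set of backlogged links to which no further backlogged link can be added. Guarantees on its performance are known for conflict graphs \cite{CKLS} and conflict hypergraphs \cite{LN}, \cite{G21}. The loss relative to an optimal scheduler is accepted because maximal scheduling is supposed to be fast and distributed. For graphs this is justified, since $O(\log n)$ rounds suffice for $n$ links \cite{Luby}, \cite{ABI}. No comparable justification has been available for the hypergraphs generated by cumulative interference. These can have exponentially many hyperedges, even for stations in the plane, and the implementation described in \cite[Section 2.2]{G26} is a priority scan, which can take $n$ rounds. The best general bound appears to be the parallel time of about $\sqrt n$ obtained by Karp, Upfal and Wigderson \cite{KUW}.

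In the present work, this bound is reduced to a subpolynomial one. Let $N$ be the total number of links and interference constraints; in the SINR model, $N=2n$. Three randomized algorithms are given, none of which makes a geometric assumption.

(a) For arbitrary gains and budgets given to $w\le N$ bits, a maximal schedule is found in $2^{O(\sqrt{\log N\log(w+\log N)})}$ rounds (Theorem~\ref{thm:main}). The nodes exchange short, reliable broadcasts and share a random string.

(b) If the nonzero gains in each constraint are within a factor $\kappa$ of each other, a maximal schedule is found in parallel time $\kappa\log^{O(1)}N$ with polynomially many processors (Theorem~\ref{thm:comparable}). The budgets are arbitrary, so the hyperedges may still be large and exponentially numerous.

(c) For arbitrary gains, a feasible schedule that is maximal up to a relative margin $\varepsilon$ is found in parallel time $\varepsilon^{-1}\log^{O(1)}N$ with polynomially many processors (Theorem~\ref{thm:margin}).

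%---------------------------------------------------------------
\section{System Model}

Let $L$ be a set of $n\ge2$ links. There are $m\ge 1$ constraints, and $N=n+m$. Constraint $i$ has a \emph{gain} $a_{iv}\ge0$ for each $v\in L$, and a \emph{budget} $b_i\ge0$. Its \emph{load} under $I\subseteq L$ is $a_i(I)=\sum_{v\in I}a_{iv}$. A constraint is either permanent or is \emph{owned} by a link, whose gain in it is zero. Each link owns at most one constraint. A constraint is \emph{in force} for $I$ if it is permanent or its owner is in $I$. The set $I$ is \emph{independent} if
$$a_i(I)\le b_i\quad\mbox{for every constraint $i$ in force for $I$},$$
and is \emph{dependent} otherwise. The hyperedges of the conflict hypergraph $H$ are the minimal dependent sets.

The SINR model with fixed powers $P_v$, channel gains $g_{vu}$, noise $\nu_v$ and thresholds $\beta_v$ is the case in which link $v$ owns a constraint with $a_{vu}=P_ug_{vu}$ $(u\ne v)$ and $b_v=P_vg_{vv}/\beta_v-\nu_v$. Links with $b_v<0$ can never be active and are discarded. A system of nonnegative packing inequalities is the case in which all constraints are permanent. In particular, a listed hyperedge $E$ is the permanent constraint $|I\cap E|\le|E|-1$. The network has \emph{precision} $w$ if its gains and budgets are given as integers less than $2^w$. Each constraint may use its own unit.

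Write $I+v$ for $I\cup\{v\}$ and $I-v$ for $I\setminus\{v\}$. Given an independent set $I$, a link $v\notin I$ is \emph{free} if $I+v$ is independent, and is \emph{blocked} otherwise. The problem is to find a maximal independent set, i.e.\ one that leaves no link free. In a given time slot, $L$ is taken to be the set of backlogged links.

In the \emph{distributed model} there is a node for each link and a node for each constraint; in the SINR case these are the transmitters and the receivers. Link $v$ and constraint $i$ are neighbors if $a_{iv}>0$ or $v$ owns $i$. Each node knows the gains and ownership relations that involve it, its budget if it has one, and common upper bounds on $n$, $m$ and $w$. In each round, each node broadcasts one message of $O(\log N)$ bits to its neighbors. These control messages are assumed to be delivered reliably. The nodes have private random bits and a common random string. The \emph{parallel model} is the randomized PRAM, and there the input numbers are rationals of $N^{O(1)}$ bits.

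In the sequel, $[q]=\{1,\ldots,q\}$ and $\log$ is to the base $2$. An event holds \emph{with high probability} if it fails with probability at most $N^{-c}$, where $c$ is any prescribed constant. Implied constants may depend on $c$.

%---------------------------------------------------------------
\section{A distributed scheduling algorithm}\label{sec:dist}

In this section, finding a maximal independent set is reduced to an approximation problem, which is then solved by a distributed algorithm.

There are two relevant lines of earlier work. In the first, the hyperedges are listed. Polylogarithmic time is known for hyperedges of bounded size \cite{BL}, \cite{Kelsen}, and time $2^{O(\log N/\log\log N)}$ is known in general \cite{Harris}. With unbounded messages, polylogarithmically many rounds suffice \cite{KNPR}; algorithms with short messages are studied in \cite{KNPR}, \cite{KZ}. In the second line, the hypergraph is accessed through an oracle \cite{KUW}. With polynomially many independence tests per round, about $\sqrt n$ rounds suffice and about $n^{1/3}$ are necessary. An oracle for the exact size of a largest independent subset permits polylogarithmic time, but that size is NP-hard to compute here. It will be shown that a crude approximation to the complementary quantity is enough for subpolynomial time.

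\begin{Definition}
Let $J$ be independent and $S\subseteq L\setminus J$. The deficiency $\df_J(S)$ is the least size of a set $C\subseteq S$ such that $J\cup(S\setminus C)$ is independent. A $\rho$-repair is a randomized procedure which, given $J$ and $S$, always returns a set $C\subseteq S$ with $J\cup(S\setminus C)$ independent, and which satisfies $\E|C|\le\rho\,\df_J(S)$.
\end{Definition}

The next lemma is a variant of the parallel greedy covering algorithms of \cite{BRS}, \cite{RV}. The fixed schedule of doubling probabilities is the one used for set cover in \cite{GMRV}.

\begin{Lemma}\label{lem:repair}
A network of precision $w$ has a $\rho$-repair with $\rho=O((w+\log N)\log N)$ that takes $O((w+\log N)\log^2N)$ rounds.
\end{Lemma}

\noindent\emph{Proof:}
It can be assumed that all constraints are permanent. Indeed, an owned constraint is equivalent to the permanent one obtained by giving its owner the gain $n2^w$ and adding $n2^w$ to its budget. After this change, every load still exceeds its budget by less than $n2^w$.

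Start with $C=\emptyset$. To \emph{remove} a link of $S\setminus C$ is to put it in $C$. The procedure has $\lceil3(w+\log n)\rceil$ epochs. At the start of an epoch, constraint $i$ computes its excess $e_i=a_i(J\cup(S\setminus C))-b_i$. If $e_i>0$, let $d_i$ be the largest power of two not exceeding $e_i$, and put $c_{iv}=\min\{1,a_{iv}/d_i\}$. Such a constraint is \emph{open} as long as the sum of $c_{iv}$ over the links removed in this epoch is less than $\frac12$. The \emph{score} of $v$ is $g_v=\sum_{i\text{ open}}c_{iv}$; it cannot increase during the epoch.

An epoch has one stage for each of $\theta=m,m/2,m/4,\ldots$, ending with the first value that is at most $1/(2n)$. A stage has steps $k=0,1,\ldots,\lceil\log n\rceil$. In step $k$, each remaining link with score at least $\theta$ is removed independently with probability $p_k=2^{k-\lceil\log n\rceil}$. The last probability is $1$. Hence, all remaining scores are less than $\theta$ at the end of the stage, and less than $2\theta$ at its start. A step takes $O(1)$ rounds: constraints announce $\log d_i$ and whether they are open, and links announce whether they are removed.

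Let $C^*$ attain $\df_J(S)$. At the start of an epoch, removing the rest of $C^*$ would eliminate every excess, so $\sum_{v\in C^*\setminus C}c_{iv}\ge1$. This sum stays above $\frac12$ while $i$ is open. Thus, at all times,
\begin{equation}\label{eq:open}
\mbox{(number of open constraints)}\ \le\ 2\sum_{v\in C^*\setminus C}g_v .
\end{equation}
After the last stage the right-hand side is less than $1$. So each positive excess falls by at least $d_i/2>e_i/4$ in each epoch. The excesses are integers, and therefore none is positive after the last epoch.

It remains to show that a stage removes at most $36|C^*|$ links in expectation. Fix a constraint $i$ that is open at the start of the stage. Let $D_k$ be the sum of $c_{iv}$ over the links removed in step $k$, and let $Z_k=\sum_{j<k}D_j$. Let $\mu_k$ and $\phi_k$ be the expectations of $D_k$ and $e^{-D_k}$, conditional on the earlier steps. Then $\mu_0\le1$, and $\mu_{k+1}\le2\mu_k$ because the set of eligible links only shrinks. Since $1-e^{-x}\ge x/2$ on $[0,1]$, one has $\phi_k\le e^{-\mu_k/2}$, whence $\mu_k\phi_k\le2(1-\phi_k)$. It follows that
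$$\E\big[e^{-Z_{k+1}}\mu_{k+1}\big]\le2\,\E\big[e^{-Z_k}\phi_k\mu_k\big]\le4\,\E\big[e^{-Z_k}-e^{-Z_{k+1}}\big].$$
The constraint can be open at the start of step $k$ only if $Z_k<\frac12$. Therefore,
$$\E\sum_{k:\ i\text{ open}}D_k\ \le\ \sqrt e\,\sum_k\E\big[e^{-Z_k}\mu_k\big]\ \le\ 5\sqrt e\ <\ 9 .$$
By (\ref{eq:open}), at most $4\theta|C^*|$ constraints are open at the start of the stage. So the scores of the removed links, each taken at the start of the step that removes it, have expected sum at most $36\theta|C^*|$. Each of these scores is at least $\theta$.
\qed

\bigskip
Now let $H$ be any hypergraph on $L$ with a $\rho$-repair, where $\rho\ge2$. Fix an integer $h\ge1$ and put
$$q=\big\lceil(2n\rho^{h+1})^{1/h}\big\rceil .$$
The algorithm maintains an independent set $J$, initially empty. To \emph{offer} a set $S$ is to run the repair on $J$ and $S$, and then add $S\setminus C$ to $J$. The following \emph{pass} is repeated.

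\begin{enumerate}
\item Each free link joins a set $S_0$ with probability $\frac12$, and each link of $S_0$ draws a uniform label in $[q]^h$. A uniform \emph{target} $(z_1,\ldots,z_h)\in[q]^h$ and a fair coin are drawn from the common string. All these choices are independent.
\item If the coin shows heads, $S_0$ is offered.
\item If it shows tails, then for $k=1,\ldots,h$ in turn, and for $d=1,\ldots,z_k-1$ in turn, the set of links whose labels begin with $(z_1,\ldots,z_{k-1},d)$ is offered.
\end{enumerate}

Thus, on tails, the links whose labels precede the target are offered in fewer than $qh$ blocks, which become smaller as the target is approached. A link removed by the repair need not be blocked. The point is that the expected deficiency per link falls by at most a factor $\rho$ from one block size to the next, and that a single link with positive deficiency is blocked.

\begin{Lemma}\label{lem:pass}
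If $u$ links are free before a pass, then the expected number of free links after it is at most $\big(1-\frac1{16\rho^{h+1}}\big)u$.
\end{Lemma}

\noindent\emph{Proof:}
Let $J_0$ be the set $J$ before the pass, and let $x_0=\E\,\df_{J_0}(S_0)$. If $x_0\le u/(4\rho)$, then on heads at least $u/2-\rho x_0\ge u/4$ links are added in expectation, and the assertion follows. So assume $x_0>u/(4\rho)$, and condition on tails. It suffices to show that at least $u/(8\rho^{h+1})$ links become blocked in expectation.

Let $S_k$ be the set of links whose labels begin with $(z_1,\ldots,z_k)$, and let $J_k$ be the set $J$ after the $k$-th iteration of the outer loop. No link of $S_k$ has yet been offered in this pass. Define
$$x_k=q^k\,\E\,\df_{J_k}(S_k).$$

First, it will be shown that $x_k\le\rho x_{k+1}$. Condition on the labels, on $z_1,\ldots,z_k$ and on $J_k$. The next digit splits $S_k$ into blocks $S^1,\ldots,S^q$. Imagine that all $q$ blocks are offered in turn. Let $J^d$ be the current set just before $S^d$ is offered, and let $C^d$ be the set returned by the repair. The final set is independent, so $\df_{J_k}(S_k)\le\sum_d|C^d|$. Taking expectations,
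$$\df_{J_k}(S_k)\le\rho\sum_{d=1}^q\E\,\df_{J^d}(S^d).$$
The digit $z_{k+1}$ is uniform and independent of everything conditioned on. Given $z_{k+1}=d$, the pair $(J_{k+1},S_{k+1})$ is distributed as $(J^d,S^d)$. Hence, the right-hand side is $\rho q$ times the conditional expectation of $\df_{J_{k+1}}(S_{k+1})$, and $x_k\le\rho x_{k+1}$. Consequently,
\begin{equation}\label{eq:xh}
x_h>\frac{u}{4\rho^{h+1}} .
\end{equation}

For each of the $u$ free links $v$, let $f_v$ be the probability that $J_h$ blocks $v$, given $v\in S_h$. This is also the probability that $J_h$ blocks $v$, given $v\notin S_0$. Indeed, under either condition $v$ is never offered, and the target and the choices of the other links have their original distribution. So the expected number of links that become blocked is at least $\frac12\sum_vf_v$.

If $S_h=\{v\}$, then $\df_{J_h}(S_h)$ is $1$ or $0$ according as $v$ is blocked or not. If $|S_h|\ne1$, it is at most $|S_h|(|S_h|-1)$. The free links belong to $S_h$ independently, each with probability $1/(2q^h)$. It follows that
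$$x_h\le\frac12\sum_vf_v+\frac{u^2}{4q^h}\le\frac12\sum_vf_v+\frac{u}{8\rho^{h+1}} .$$
Together with (\ref{eq:xh}), this gives $\frac12\sum_vf_v\ge u/(8\rho^{h+1})$.
\qed

\begin{Theorem}\label{thm:reduction}
Let $H$ be a hypergraph on $n$ vertices that has a $\rho$-repair, with $\rho\ge2$. Let $h\ge1$ be an integer and $0<\eta<1$. After $\lceil16\rho^{h+1}\ln(n/\eta)\rceil$ passes, $J$ is a maximal independent set with probability at least $1-\eta$. These passes make $O\big(h\rho^{h+3}n^{1/h}\log(n/\eta)\big)$ calls to the repair.
\end{Theorem}

\noindent\emph{Proof:}
By Lemma~\ref{lem:pass}, the expected number of free links after these passes is at most $\eta$. A pass makes at most $qh$ calls, and $q\le3\rho^2n^{1/h}$.
\qed

\begin{Theorem}\label{thm:main}
In a network of precision $w\le N$, a maximal independent set can be found with high probability in
$$2^{O\left(\sqrt{\log N\,\log(w+\log N)}\right)}$$
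rounds of the distributed model. The same bound holds for parallel time, with one processor for each link, constraint and nonzero gain. The output is always independent.
\end{Theorem}

\noindent\emph{Proof:}
Apply Theorem~\ref{thm:reduction} with the repair of Lemma~\ref{lem:repair}, with $\eta=N^{-c}$, and with $h=\lceil\sqrt{\log N/\log\rho}\,\rceil$. Both $\rho^{h-1}$ and $n^{1/h}$ are at most $2^{\sqrt{\log N\log\rho}}$. Before each pass, every constraint broadcasts its remaining budget and whether it is in force. This takes $O(w)$ rounds and tells each link whether it is free. All other factors are polynomial in $w+\log N$, and they are absorbed in the stated bound because $w\le N$. A round involves only sums and comparisons of dyadic numbers of $O(w+\log N)$ bits, so it takes parallel time polynomial in $w+\log N$.
\qed

\bigskip\noindent
\emph{Remarks:} The bound is $N^{o(1)}$ whenever $w=N^{o(1)}$. Applied to listed hyperedges, it also improves on the randomized bound of \cite{Harris}.

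Because the output is maximal for $H$ itself, the known guarantees apply without loss. For example, let every link be feasible on its own, let $\tau$ be a batch of integer demands, and run the algorithm on the unfinished links in every slot. Unless one of the runs fails, the batch is served within $\sigma(H)$ times the optimal length, where $\sigma(H)$ is the interference degree (\cite[Theorem 8]{G21} and \cite[Theorem 43]{G26}). No node needs to know $\sigma(H)$ or any hyperedge.

%---------------------------------------------------------------
\section{Scheduling in Polylogarithmic Time}

In this section, the links are examined in random order, a short window at a time. Within a window, each constraint will either change little or involve only $O(\log N)$ links. Constraints of the second kind form a small hypergraph, which is treated first. Throughout, $\lambda=\lceil C_0\log N\rceil$ for a sufficiently large constant $C_0$.

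Let $G$ be a hypergraph on at most $N$ vertices whose edges are nonempty and have size at most $r$, where $2\le r\le N$. Give the vertices independent uniform times $T_v\in[0,1]$. The greedy algorithm examines them in order of time and accepts each one that is not blocked. Let $I_t$ be the set accepted by time $t$, and let $\mathcal F_t$ be the history up to time $t$. Then $I_t$ is the unique independent subset of $\{v:T_v\le t\}$ such that every other vertex of that set is blocked by earlier members of $I_t$. Two facts follow.

\begin{enumerate}
\item[(F1)] If $Y\cap I_t=\emptyset$ and $I_t\cup Y$ is independent, then all times in $Y$ exceed $t$. Changing them to values at most $t$ turns $I_t$ into $I_t\cup Y$.
\item[(F2)] Decreasing the times of vertices of $I_t$ does not change $I_t$.
\end{enumerate}

Let $I$ be independent and let $X$ be any set of vertices. A nonempty set $Y$ disjoint from $I\cup X$ is a \emph{petal of $X$ at $I$} if $I\cup Y$ is independent, $I\cup X\cup Y$ is dependent, and $I\cup X\cup(Y-y)$ is independent for every $y\in Y$.

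\begin{Lemma}\label{lem:petal}
Fix $X$, $j\ge1$ and $0\le s<s'\le1$. Given $\mathcal F_s$, the expected number of petals of $X$ at $I_{s'}$ of size $j$ is at most $(r/(s'-s))^j$.
\end{Lemma}

\noindent\emph{Proof:}
Condition on $\mathcal F_s$. By (F1), only $j$-sets $Y$ whose times all exceed $s$ need be considered. Let $I^Y$ be the set accepted by time $s'$ when the vertices of $Y$ are skipped. Let $B_Y$ be the event that $Y$ is a petal of $X$ at $I^Y$. If $Y$ is a petal at $I_{s'}$, then $I_{s'}=I^Y$. So it suffices to bound $\sum_Y\Pr(B_Y)$.

The event $B_Y$ does not depend on the times in $Y$. Let $B_Y'$ be the event that $B_Y$ holds and these times are all at most $s'$. Then $\Pr(B'_Y)\ge(s'-s)^j\Pr(B_Y)$. On $B'_Y$ one has $I_{s'}=I^Y\cup Y$, by (F1). Hence, $I_{s'}\cup X$ contains an edge, and every such edge contains $Y$. It follows that at most $\binom rj\le r^j$ of the events $B_Y'$ can occur together.
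\qed

\bigskip
For graphs, the next lemma is due to Blelloch, Fineman and Shun \cite{BFS}. The step used in its proof is that of the permutation algorithm of Beame and Luby \cite{BL}, with the order kept fixed from step to step.

\begin{Lemma}\label{lem:greedy}
If $G$ has $N^{O(1)}$ listed edges, then with high probability $I_1$ can be computed in parallel time $r^2\log^{O(1)}N$ with $N^{O(1)}$ processors.
\end{Lemma}

\noindent\emph{Proof:}
It suffices to compute $I_{1/2}$. Indeed, the remainder of the process is a problem of the same kind on the later vertices, with edges of the form $E\setminus I_{1/2}$. After $\lambda$ such reductions, with high probability no vertex is left. Likewise, it can be assumed that no time is below $2^{-\lambda}$.

Put $\xi=1/(36r^2\lambda(\lambda+1))$. Split $(2^{-\lambda},\frac12]$ into $O(\lambda/\xi)$ intervals $(t,t']$ with $t'\le(1+\xi)t$, and process them in turn. For such an interval, start with $A=I_t$, and let $U$ consist of the vertices of the interval not blocked by $A$. A \emph{circuit} is a minimal set $C\subseteq U$ such that $A\cup C$ is dependent; it has at least two vertices. In a \emph{step}, every vertex of $U$ that is not the latest vertex of any circuit is moved to $A$, and then the blocked vertices are deleted from $U$. The circuits are the minimal sets $E\setminus A$ with $E$ an edge inside $A\cup U$. So a step takes polylogarithmic time.

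The invariant $A\subseteq I_{t'}\subseteq A\cup U$ is preserved. For if $v\in U\setminus I_{t'}$, then $v$ and the earlier members of $I_{t'}\cap U$ contain a circuit, whose latest vertex must be $v$. Also, a vertex blocked by a subset of $I_{t'}$ is not in $I_{t'}$. Let $(A_k,U_k)$ be the state after $k$ steps. It remains to prove that
\begin{equation}\label{eq:depth}
\Pr(U_\lambda\ne\emptyset)\le N(\lambda+1)2^{-\lambda}.
\end{equation}

Suppose $v_\lambda\in U_\lambda$. For $k=\lambda,\ldots,1$, choose a circuit $C_k$ of the state $(A_{k-1},U_{k-1})$ whose latest vertex is $v_k$, and let $v_{k-1}$ be its earliest vertex. Put $R_0=\{v_0\}$. For $k=1,\ldots,\lambda$, define
$$X_k=(R_{k-1}\cap A_{k-1})+v_{k-1},\qquad Y_k=(C_k-v_{k-1})\cup W_k,\qquad R_k=R_{k-1}\cup Y_k,$$
where $W_k\subseteq A_{k-1}\setminus(I_t\cup R_{k-1})$ is minimal such that $I_t\cup X_k\cup C_k\cup W_k$ is dependent. By the minimality of $C_k$ and of $W_k$, the set $Y_k$ is a petal of $X_k$ at $I_t$. The vertices of $C_k-v_{k-1}$ are later than $v_0$ and than all vertices of $C_1,\ldots,C_{k-1}$. They are also outside $A_{k-1}$, which contains $W_1,\ldots,W_{k-1}$. Hence, the sets $\{v_0\},Y_1,\ldots,Y_\lambda$ are disjoint. All their vertices have times in $(t,t']$.

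List each $Y_k$ in a fixed order of the vertex set. The \emph{pattern} of this construction records the sizes $j_k=|Y_k|$ and the position of $v_k$ in $Y_k$. It also records, for $v_0$ and for each position in the lists, the least $k\le\lambda$ (if any) for which that vertex is in $A_{k-1}$. There are at most $(\lambda+1)\prod_k(2\lambda+2)^{j_k}$ patterns with given sizes, and a pattern determines $X_k$ from $v_0,Y_1,\ldots,Y_{k-1}$.

Fix a pattern, and consider sequences $(v_0,Y_1,\ldots,Y_\lambda)$ with disjoint terms of the prescribed sizes. Call one a \emph{chain} if each $Y_k$ is a petal of $X_k$ at $I_t$. Call it a \emph{staggered chain} if each $Y_k$ is a petal of $X_k$ at $I_{s_k}$, where
$$s_k=\Big(1-\frac1r\Big)t+\frac{kt}{r\lambda}\qquad(0\le k\le\lambda).$$
By Lemma~\ref{lem:petal}, applied successively with $(s,s')=(s_{k-1},s_k)$, the expected number of staggered chains is at most $N\prod_k(r^2\lambda/t)^{j_k}$.

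Suppose a given sequence is a chain when $I_t=I$. Choose an edge inside each $I\cup X_k\cup Y_k$, and let $Q$ be the set of vertices of $I$ in these edges, so that $|Q|\le r\lambda$. If $Q\subseteq I_{s_0}$, then the sequence is a staggered chain, because the chosen edges are retained and independence passes to subsets. By (F2), multiplying the times in $Q$ by $1-1/r$ maps the event $\{I_t=I\}$ into the event $\{I_t=I,\ Q\subseteq I_{s_0}\}$. Therefore,
$$\Pr(Q\subseteq I_{s_0}\mid I_t=I)\ge(1-1/r)^{r\lambda}\ge4^{-\lambda}.$$
So the expected number of chains is at most $4^\lambda$ times that of staggered chains.

The chains are determined by $\mathcal F_t$. By (F1) and $t\le\frac12$, the conditional probability that all vertices of $Y_1,\ldots,Y_\lambda$ have times in $(t,t']$ is at most $\prod_k(2\xi t)^{j_k}$. Summing over patterns,
$$\Pr(U_\lambda\ne\emptyset)\le N(\lambda+1)\,4^\lambda\Big(\sum_{j\ge1}\big(4\xi r^2\lambda(\lambda+1)\big)^j\Big)^{\lambda}=N(\lambda+1)\,4^\lambda8^{-\lambda},$$
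which is (\ref{eq:depth}).
\qed

\bigskip
Return now to the network. A \emph{sweep} with parameter $\gamma\le\frac14$ acts on a set of links, all initially \emph{waiting}. Each has an independent exponential time of mean $1$. A link that is still waiting when its time comes is \emph{accepted}, and stops waiting. A link also stops waiting if it is \emph{retired}, which lasts for the rest of the sweep. Let $M_t$ be the set accepted by time $t$.

The interval $(e^{-\lambda},\lambda]$ is covered by $O(\lambda/\gamma)$ consecutive \emph{windows} $(t,(1+\gamma)t]$, the first of which starts at $e^{-\lambda}$. With high probability, all the times lie in this interval. (If a link is accepted before the first window, all others are retired and the sweep has failed.) At the start of each window, two choices are made from the history. Some links are retired, and a \emph{rule} is fixed, which is a nonempty family of sets of links closed under taking subsets. During the window, including at its start, a waiting link is retired as soon as adding it to the links accepted in this window would give a set outside the rule.

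The \emph{sample} $S$ of a window consists of the links that are waiting after the retirements at its start and whose times fall in it. For a vector $c$, write $c(S)=\sum_{v\in S}c_v$.

\begin{Lemma}\label{lem:sweep}
Fix numbers $c_v\in[0,1]$ and a window starting at $t$. With probability at least $1-2e^{-\lambda}$, its sample satisfies $c(S)\le4\gamma\,c(M_t)+2\lambda$.
\end{Lemma}

\noindent\emph{Proof:}
Let $V_s$ be the set of links waiting at time $s$. Each of them is accepted at rate $1$, so
$$\exp\Big(-c(M_t)+\int_0^t\sum_{v\in V_s}(1-e^{-c_v})\,ds\Big)$$
is a martingale in $t$ with mean $1$. The sets $V_s$ decrease, and $1-e^{-c_v}\ge c_v/2$. By Markov's inequality, $t\,c(V_t)\le2c(M_t)+2\lambda$ except with probability $e^{-\lambda}$.

Given the history, the links of $V_t$ belong to $S$ independently, each with probability at most $\gamma t$. Since $e^x-1\le2x$ on $[0,1]$, the conditional expectation of $e^{c(S)}$ is at most $e^{2\gamma tc(V_t)}$. So $c(S)\le2\gamma t\,c(V_t)+\lambda$ except with probability $e^{-\lambda}$. The two bounds and $4\gamma\le1$ give the assertion.
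\qed

\bigskip
The rules used below have one condition for each constraint. Suppose that, on subsets of the sample, each condition depends on at most $3\lambda+1$ links. Listing the violating subsets gives a hypergraph on $S$ with $N^{O(1)}$ edges, each of size at most $3\lambda+1$. Given the history and $S$, the order of $S$ is uniform, and the links accepted in the window are the greedy set of this hypergraph. The retired links are then found by one test each. Thus, by Lemma~\ref{lem:greedy}, \emph{such a window takes parallel time $\log^{O(1)}N$}.

In the next proof, the large budgets are protected by prices, as in parallel algorithms for packing linear programs \cite{LuNi}, \cite{Young}. Progress is measured by a largest feasible extension. Harris \cite[Section 3.2]{Harris16} uses that measure to find maximal packings, in time proportional to the number of constraints containing an item. Here that number is unrestricted, and accepting a link can bring a new constraint into force.

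\begin{Theorem}\label{thm:comparable}
Suppose that in each constraint the largest gain is at most $\kappa$ times the smallest nonzero gain. Then a maximal independent set can be found with high probability in parallel time $\kappa\log^{O(1)}N$ with $N^{O(1)}$ processors.
\end{Theorem}

\noindent\emph{Proof:}
It can be assumed that $\kappa\le n$, since otherwise the links can be examined one at a time. Scale the constraints so that all nonzero gains lie in $[1,\kappa]$, and cap the budgets at $\kappa n$. Put
$$K=4\kappa\lambda^2,\qquad\gamma=\frac1{16\kappa\lambda}.$$
Starting from $J=\emptyset$, the algorithm repeatedly sweeps the free links and adds the accepted set to $J$.

Consider one sweep. Constraints whose owners are blocked by $J$ are ignored. Each other constraint has \emph{slack} $s_i=b_i-a_i(J)\ge0$. It is \emph{narrow} if $s_i<K$, and \emph{wide} otherwise. At time $t$, define for wide constraints $i$ and links $v$
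$$f_i=\frac{a_i(M_t)}{s_i},\qquad y_i=\frac{(1+f_i)^\lambda}{8m},\qquad\Psi=\sum_iy_i,\qquad\pi_v=\sum_i\frac{y_ia_{iv}}{s_i},$$
where both sums are over the wide constraints in force for $J\cup M_t$. The price $\pi_v$ never decreases. At the start $t$ of a window, a link $v$ is retired if $\pi_v>1$, or if it owns a wide constraint with $f_i>1/\lambda$. The rule allows a set $Y$ if $J\cup M_t\cup Y$ satisfies all narrow constraints in force for it.

With high probability, Lemma~\ref{lem:sweep} holds in every window for the indicator vector of every set $L_i=\{v:a_{iv}>0\}$, and all the times lie in the windows. Assume this from now on.

First, it will be shown by induction that at every window boundary $t$,
\begin{equation}\label{eq:psi}
J\cup M_t\mbox{ is independent}\qquad\mbox{and}\qquad\Psi\le\tfrac18+3\lambda|M_t| .
\end{equation}
This holds initially. In a window starting at $t$, only constraints that are in force or have a waiting owner matter. Each of these has $a_i(M_t)\le s_i$, by (\ref{eq:psi}) or because its owner has not been retired. Nonzero gains are at least $1$, so $|M_t\cap L_i|\le s_i$, and Lemma~\ref{lem:sweep} gives
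$$|S\cap L_i|\le4\gamma s_i+2\lambda .$$
For a narrow constraint this is at most $3\lambda$, so the window takes polylogarithmic time. For a wide constraint, the increase $\delta_i$ of $f_i$ in the window is at most $\kappa(4\gamma+2\lambda/K)\le1/\lambda$.

A wide constraint already in force increases its $y_i$ by at most $y_i(e^{\lambda\delta_i}-1)\le2\lambda y_i\delta_i$. The sum of $y_i\delta_i$ over these constraints is the sum of the prices, at time $t$, of the links accepted in the window. Each of these prices is at most $1$. In addition, an accepted link brings at most one wide constraint into force. That constraint ends the window with $f_i\le2/\lambda$, and hence with $y_i\le e^2/8<1$. So $\Psi$ grows by at most $3\lambda$ per accepted link. At the end of the window, every wide constraint in force therefore has
$$(1+f_i)^\lambda\le8m\Psi\le25\lambda mn\le2^\lambda,$$
whence $f_i\le1$. The narrow constraints hold by the rule. This proves (\ref{eq:psi}).

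It remains to bound the number of sweeps. For a link $v$ that owns constraint $i$, put
$$\omega_J(v)=1+\lambda\ln\max\{1,\,b_i-a_i(J)\},$$
and put $\omega_J(v)=1$ if $v$ owns none. These weights do not increase as $J$ grows, and they lie between $1$ and $\Omega=1+\lambda\ln(\kappa n)$. Let $\Phi(J)$ be the largest value of $\omega_J(Y)$ over sets $Y\subseteq L\setminus J$ with $J\cup Y$ independent. Then $\Phi(J)\ge1$ unless $J$ is maximal.

Let $M$ be the set accepted in a sweep, let $J'=J\cup M$, and let $Y$ attain $\Phi(J')$. Every link of $Y$ was retired. None was retired by the rule, since such a link is blocked by $J'$. Let $Y_1$ be the links of $Y$ retired because of their price, and let $Y_2=Y\setminus Y_1$. Every constraint in force for $J'$ has $a_i(Y)\le s_i$. Using the final prices,
$$|Y_1|\le\sum_{v\in Y}\pi_v=\sum_i\frac{y_i\,a_i(Y)}{s_i}\le\Psi\le\tfrac18+3\lambda|M| ,$$
so $|Y_1|\le3\lambda|M|$ by integrality. Each link of $Y_2$ owns a wide constraint that lost more than a fraction $1/\lambda$ of its slack, so its weight fell by at least $1$. It follows that
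$$\Phi(J)\ge\omega_J(M\cup Y)\ge|M|+|Y_2|+\Phi(J')\ge\frac{|Y|}{3\lambda}+\Phi(J')\ge\Big(1+\frac1{3\lambda\Omega}\Big)\Phi(J').$$
Since $\Phi(\emptyset)\le n\Omega$, the set $J$ is maximal after $O(\log^4N)$ sweeps. Each sweep has $O(\kappa\log^2N)$ windows.
\qed

\begin{Corollary}\label{cor:kdep}
Given a graph on $n$ vertices and an integer $k_v\ge0$ for each vertex $v$, an inclusion-maximal set $I$ in which every $v\in I$ has at most $k_v$ neighbors can be found with high probability in parallel time $\log^{O(1)}n$ with $n^{O(1)}$ processors.
\end{Corollary}

\noindent\emph{Proof:}
Let $v$ own a constraint with budget $\min\{k_v,n\}$ and with gain $1$ on each neighbor of $v$. Apply Theorem~\ref{thm:comparable} with $\kappa=1$.
\qed

\bigskip\noindent
\emph{Remarks:} When all $k_v$ equal $k$, this is the maximal $k$-dependent set problem. The earlier parallel algorithms for it \cite{DGL}, \cite{SM} have running times that grow with $k$. Theorem~\ref{thm:comparable} with $\kappa=1$ also covers every system of constraints $|I\cap E|\le b_E$, which is the generalized independent set problem of \cite{KZ}.

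\bigskip
For arbitrary gains, a single sweep gives maximality up to a margin. Call an independent set $I$ \emph{$\varepsilon$-maximal} if every link $v\notin I$ has a neighboring constraint $i$ that is in force for $I+v$ and has $a_i(I+v)>(1-\varepsilon)b_i$. The case $\varepsilon=0$ is ordinary maximality.

\begin{Theorem}\label{thm:margin}
For arbitrary gains and $0<\varepsilon<1$, an $\varepsilon$-maximal independent set can be found with high probability in parallel time $\varepsilon^{-1}\log^{O(1)}N$ with $N^{O(1)}$ processors.
\end{Theorem}

\noindent\emph{Proof:}
As before, it can be assumed that $1/\varepsilon\le n$. Put $K=4\lambda/\varepsilon$ and $\gamma=\varepsilon/16$, so that $4\gamma K=\lambda$. A link $v$ is \emph{strong} for constraint $i$ if $a_{iv}>b_i/K$, and \emph{weak} if $0<a_{iv}\le b_i/K$. Let $L_i'$ be the set of strong links.

Sweep all the links. At the start $t$ of a window, call $i$ \emph{full} if $a_i(M_t)>(1-\varepsilon)b_i$. Retire the waiting owners of full constraints, and the waiting links with a positive gain in a full constraint that is in force. The rule allows $Y$ if
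$$a_i(M_t)+a_i(Y\cap L_i')\le(1-\varepsilon)b_i$$
for every $i$ that is in force for $M_t\cup Y$ and has $Y\cap L_i'\ne\emptyset$.

Suppose $M_t$ is independent, and let $i$ be in force or have a waiting owner. Then $a_i(M_t)\le b_i$. Apply Lemma~\ref{lem:sweep} to the indicator vector of $L_i'$, and to the vector that equals $Ka_{iv}/b_i$ on weak links and $0$ elsewhere. In both cases $c(M_t)\le K$, so with high probability $c(S)\le3\lambda$. The first bound shows that the window takes polylogarithmic time. The second shows that weak links add at most $3\lambda b_i/K<\varepsilon b_i$ to the load.

Consider a constraint in force at the end of the window. If it was full at the start, then it was already in force and its load has not changed. Otherwise, its load is at most $(1-\varepsilon)b_i+\varepsilon b_i$. So the accepted set stays independent. At the end of the sweep, with high probability every other link has been retired, and the constraint that caused its retirement is as required by the definition.
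\qed

%---------------------------------------------------------------
\section{Concluding Remarks}

Performance guarantees for maximal scheduling are useful only if a maximal schedule can be found quickly. It was shown that this can be done in subpolynomial time under cumulative interference, for all gains given to $N^{o(1)}$ bits. The reduction behind this result applies to every hypergraph whose deficiency can be approximated by a fast repair. Polylogarithmic parallel time was obtained for comparable gains, and for arbitrary gains with a margin.

Whether exact maximality for arbitrary gains can be achieved in polylogarithmic time is not settled here. The bounds are asymptotic, their exponents have not been optimized, and the cost of delivering the control messages over the radio channel has not been counted.

\end{document}
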